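# The Price of Censoring: Learning Lost-Sales Inventory Systems with Long Lead Times

Claude

*Autonomous unpublished manuscript*

How much does a firm that is learning a base-stock level gain from seeing the demand it fails to serve? We study this question for the periodic-review lost-sales system with lead time $L$, i.i.d. demand of unknown distribution, and inventory position at most $U$. Regret against the best base-stock policy grows like $\sqrt T$ with or without censoring, and the best bound known to us is $\tilde O(LU\sqrt T)$.

We give an algorithm that sees only sales and whose regret has leading term $O(U\sqrt{T/L})$ for every nonzero demand distribution. A second algorithm sees demand and attains $O(U\sqrt T/L)$ under a mild nondegeneracy condition. Both rates are optimal among algorithms that raise their inventory position in a vanishing fraction of periods. For a product sold in whole units with $U$ fixed, they are optimal among all algorithms. In these settings, censoring multiplies the minimax regret by a factor of order $\sqrt L$. The proofs rest on two new inequalities for base-stock systems, one for the variance of sales and one for sensitivity to the demand distribution.

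*Key words*: inventory, lost sales, lead time, base-stock policy, value of information, minimax regret

## 1. Introduction

A firm that runs out of stock records what it sold, but not what it could have sold. When demand must be learned, this missing information has a cost. For the repeated newsvendor, Besbes and Muharremoglu (2013) showed that its effect depends on whether demand is discrete, and Lugosi et al. (2017) showed that it changes worst-case regret only by logarithmic factors.

With a positive lead time, the usual benchmark is the best base-stock policy. Huh et al. (2009) obtained regret $O(T^{2/3})$ from sales data. Zhang, Chao and Shi (2020), henceforth ZCS, obtained $O(\sqrt T)$ with a constant exponential in $L$, by using the real system's sales to drive a simulated system with less stock. Agrawal and Jia (2022) reduced the bound to $\tilde O(\max(h,p)LU\sqrt T)$, where $h$ and $p$ are the unit holding and lost-sales costs. This is still the rate quoted by Amiri et al. (2026).

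ZCS also built an uncensored version of their algorithm in order to measure the value of lost-sales data. It has the same rate in $T$, and in their experiments it saved about 30% of the regret. Their lower bound cannot distinguish the two cases, because its example has $L=0$. This suggests a question that, to our knowledge, has not been asked: *is the value of observing lost sales always a bounded factor, or can a lead time make it arbitrarily large?*

### 1.1. Main Results and Contributions

We show that it can be arbitrarily large, and that it grows like $\sqrt L$. For fixed costs, the leading terms are as follows.

| Feedback | Best earlier bound | This paper | This paper, with $U=(L+1)\bar D$ |
|---|---|---|---|
| Sales | $\tilde O(LU\sqrt T)$ | $\Theta(U\sqrt{T/L})$ | $\Theta(\bar D\sqrt{LT})$ |
| Demand | $\tilde O(LU\sqrt T)$ | $\Theta(U\sqrt T/L)$ | $\Theta(\bar D\sqrt T)$ |

The classes of algorithms and distributions are specified in Corollary 1. The last column uses the range of levels in ZCS. In that normalization, the lead time does not affect the leading term when demand is observed.

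With the costs made explicit, the governing parameter is
$$\theta=\frac{p+h}{p+(L+1)h}.$$
Our censored bound is $O(U\sqrt{\theta hpT})$ with a universal constant. It improves the leading term of Agrawal and Jia by a factor of order at least $L^{3/2}$ and removes its logarithms. Censoring never costs more than a factor $O(\theta^{-1/2})$. This is a constant when $p\ge Lh$, as in all the experiments of ZCS.

The analysis has three main ideas.

(a) *Sales fluctuate very little.* Their long-run variance per $L+1$ periods is at most the mean leftover inventory times the mean on-hand inventory. This holds for every distribution and does not involve the stock in the pipeline.

(b) *Recombining demands removes most of the remaining noise.* We express inventory as the weight of a best path through the demands. Deleting a diagonal of the demand array then bounds the influence of single observations, uniformly in $L$.

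(c) *A censored learner may see only a fraction $\theta$ of the data.* Under lumpy demand, replenishing what was sold merges all stock into one batch, which is usually in transit.

### 1.2. Outline and General Notation

We state the model in §2 and the censored algorithm in §3. Section 4 contains the theorems, the uncensored algorithm and the main proofs, and §5 concludes. The appendices prove the lemmas and the lower bounds.

We write $n=L+1$, $b=p+nh$ and $\nu=U\sqrt{\theta hp}$, and $\log$ has base 2. The letter $K$ denotes a universal constant. The symbol $K_\delta$ denotes a constant depending only on $h$, $p$ and the parameter $\delta$ of §4.1. Both may change from line to line.

## 2. Model Description

Fix $L\ge1$ and $h,p,U>0$. Demands $D_1,D_2,\dots$ are i.i.d. and nonnegative, with unknown distribution function $F$. We assume only that $\mu=\mathbb E\min(D,U)>0$.

The system starts empty. In period $t$ the firm has $I_t$ on hand, orders $q_t\ge0$ and sells $s_t=\min(I_t,D_t)$. Then
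$$I_{t+1}=I_t-s_t+q_{t+1-L}.$$
The *state* after ordering is $(I_t,q_{t+1-L},\dots,q_t)$. Its sum, the *inventory position*, may not exceed $U$. The firm observes $s_t$ in the *censored* case and $D_t$ in the *uncensored* case. Algorithms may know $T$ and may randomize.

The product is either divisible or sold in *whole units*. In the latter case $U$, demands and orders are integers. The *admissible levels* are the points of $[0,U]$, or its integer points, respectively. Results apply to both cases unless stated otherwise.

As in Agrawal and Jia (2022), we subtract the uncontrollable term $pD_t$ from the holding and lost-sales cost, which leaves
$$C_t=h(I_t-s_t)-ps_t.$$

The base-stock policy with level $S$ brings the position up to $S$, and orders nothing while the position exceeds $S$. Let $r(S)$ be its long-run sales rate, which exists by Lemma 2. Its mean leftover inventory is $a(S)=S-nr(S)$, and its average cost $c(S)$ satisfies
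$$c=ha-pr=hS-br,\qquad ba=pS+nc. \tag{1}$$
Let $S^*$ be a best admissible level, $c^*=c(S^*)$ and $\Delta(S)=c(S)-c^*$. Since $-pU/n\le c^*\le c(0)=0$,
$$C_t-c^*\le bU/n,\qquad \Delta(S)\le bU/n. \tag{2}$$

The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T C_t-Tc^*.$$
By Lemma 2, it differs by at most $2bU$ from the regret against running $S^*$ for $T$ periods, which is the measure used by ZCS.

Finally, a period $t\ge2$ is a *raise* if $q_t>s_{t-1}$, that is, if the inventory position goes up. A firm that follows base-stock policies makes a raise only when it increases its level.

## 3. Nonparametric Algorithm: Simulated Elimination

### 3.1. The Simulated Systems

Consider a base-stock system whose state in period 1 has sum $S$. Let $Y_t$ be its cumulative sales, with $Y_0=0$. Treat the initial pipeline as replacing earlier sales, by setting $Y_t-Y_{t-1}=q_{t+1}$ for $1-L\le t\le0$. Then $I_t=S+Y_{t-n}-Y_{t-1}$, and
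$$Y_t=\min\{Y_{t-1}+D_t,\;Y_{t-n}+S\}. \tag{3}$$

Suppose the real system runs at level $B>0$ for $m$ periods. For each $S\in[0,B]$, the *simulated $S$-system* starts from $S/B$ times the real state and faces the same demands. By Lemma 1, the real sales determine its cumulative sales $Y_m(S)$. We estimate $c(S)$ by
$$\hat c(S)=hS-bY_m(S)/m. \tag{4}$$

### 3.2. The Simulated Elimination Policy

Let $J\ge0$ be the least integer with $n2^J\ge T$, and put
$$m_j=n2^j,\qquad k_j=J-j+1,\qquad \varepsilon_m=22\Big(\frac{\nu}{\sqrt m}+\frac{bU}{m}\Big).$$

**Algorithm 1 (censored demand).** Set $B_0=U$. For $j=0,\dots,J$, run the following cycle, stopping after period $T$.

- **Phase 1.** Order nothing while the position exceeds $B_j$.
- **Phase 2.** Follow level $B_j$ for $m_j$ periods. Compute $\hat c$ on $[0,B_j]$ from these periods by (4).
- **Update.** Let $B_{j+1}$ be the largest admissible $S\le B_j$ with $\hat c(S)\le\min\hat c+9k_j^2\varepsilon_{m_j}$, where the minimum is over admissible levels in $[0,B_j]$.

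If $B_j=0$, all later levels are zero. The algorithm makes no raises.

### 3.3. Main Ideas of the Algorithm

Playing the largest surviving candidate and simulating the smaller ones is an established design; see Chen et al. (2022), Zhang et al. (2025) and Amiri et al. (2026). Letting the confidence level depend on $T/m_j$, which avoids a logarithm, is the idea of Audibert and Bubeck (2009). What is new is that the very narrow tolerance $\varepsilon_m$ is valid.

## 4. Performance Analysis and Discussions

### 4.1. Main Results of the Paper

**Theorem 1.** *For every demand distribution with $\mu>0$ and every $T\ge1$, Algorithm 1 satisfies*
$$\mathcal R_T\le KU\sqrt{\theta hpT}+KbU\Big(\log^3(2T)+\frac{U}{n\mu}\log(2T)\Big).$$

The term involving $\mu$ pays for selling off excess stock. Agrawal and Jia have a similar term.

For $\delta\in(0,1)$, let $\mathcal F_\delta$ be the class of distributions for which two independent demands satisfy
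$$\mathbb P\big(D\le(1-\delta)D'\big)\ge\delta.$$
This condition is scale-free and imposes no tail bound. Every nonconstant distribution satisfies it for some $\delta$.

**Theorem 2.** *With uncensored demand, Algorithm 2 of §4.4 makes at most $\log(2T)$ raises. For $F\in\mathcal F_\delta$ it satisfies*
$$\mathcal R_T\le K_\delta U\Big(\frac{\sqrt T}{n}+nT^{1/3}+\Big(n^5+\frac U\mu\Big)\log(2T)\Big).$$

**Theorem 3.** *Fix $L,h,p,U$ and a function $f(T)=o(T)$, and let $T\to\infty$. For every algorithm there is a distribution on $\{0,U\}$, with $\mathbb P(D=U)=h/(h+p)+o(1)$, under which the regret is at least $\frac18-o(1)$ times*

*(a) $U\theta\sqrt{hpT}$, even if demand is uncensored;*

*(b) $U\sqrt{\theta hpT}$, if demand is censored and the algorithm makes at most $f(T)$ raises;*

*(c) $\sqrt{U\theta hpT}$, if demand is censored and the product is sold in whole units.*

*The $o(1)$ terms are uniform over algorithms.*

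To combine these results, fix $\delta<p/(h+p)$ and $0<\mu_0<hU/(h+p)$. Let $\mathcal V_T^{\rm cen}$ and $\mathcal V_T^{\rm unc}$ be the censored and uncensored minimax regrets over $\{F\in\mathcal F_\delta:\mu\ge\mu_0\}$. For large $T$ this class contains the distributions of Theorem 3, so the next statement follows at once.

**Corollary 1 (price of censoring).** *For each $L$ and all sufficiently large $T$:*

*(i) Among algorithms with at most $f(T)$ raises, where $\log(2T)\le f(T)=o(T)$,*
$$\mathcal V_T^{\rm cen}\asymp U\sqrt{T/L},\qquad \mathcal V_T^{\rm unc}\asymp U\sqrt T/L,$$
*with constants depending only on $h,p,\delta$.*

*(ii) For whole units the same holds among all algorithms, with constants that may also depend on $U$.*

*(iii) Among all algorithms, $\mathcal V_T^{\rm cen}\le K\theta^{-1/2}\mathcal V_T^{\rm unc}$. If $p\ge Lh$, both are of order $U\sqrt{hpT}$ with universal constants.*

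### 4.2. Building Blocks for Regret Analysis

The lemmas are proved in Appendix A. The first adapts known sample-path properties (Janakiraman and Roundy 2004, Huh et al. 2009) to our initial states.

**Lemma 1.** *In the simulated systems, $Y_t(S)$ is continuous and concave in $S$, and $I_t(S)$ and $s_t(S)$ are nondecreasing in $S$. In particular, $s_t(S)=\min(I_t(S),s_t(B))$. The functions $\hat c$ and $c$ are continuous and convex. For integer demand, $c$ is affine between consecutive integers.*

The next lemma replaces sales by a process whose conditional mean is constant. We write $\mathbb E_t$ for expectation given the history through period $t$.

**Lemma 2.** *For each $S$ there is a number $r$ with the following property. From any initial state of sum $S$, there are adapted variables $\beta_t\in[0,S]$ such that $X_t=s_t-\beta_t+\beta_{t-1}$ satisfies, for $t\ge1$,*
$$X_t\ge0,\qquad \mathbb E_{t-1}X_t=r,\qquad X_t+\dots+X_{t+L}\le S. \tag{5}$$
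*Moreover, $|\mathbb EY_m-mr|\le S$ and $|\mathbb E\sum_{t\le m}C_t-mc(S)|\le2bS$ for all $m$.*

Thus $M_t=\sum_{i\le t}(X_i-r)$ is a martingale that stays within $S$ of $Y_t-tr$. Our first main inequality bounds its variance.

**Proposition 1 (fluctuation inequality).** *For every demand distribution and $0\le t\le u\le t+n$,*
$$\mathbb E_t(M_u-M_t)^2\le a(a+r).$$

*Proof.* By (5), $M_{j+n}-M_j\le S-nr=a$. Applying $\mathbb E_i$ gives $M_i-M_j\le a$ whenever $j\le i\le j+n$.

Let $\xi_i=X_i-r$. Put $W_t=0$, and for $t<i\le u$ let $W_i$ and $V_i$ be the positive and negative parts of $W_{i-1}+\xi_i$. Then
$$W_i=\max_{t\le j\le i}(M_i-M_j)\le a,$$
and $V_i\le r$ because $X_i\ge0$. Also,
$$W_i-V_i=W_{i-1}+\xi_i,\qquad W_i^2+V_i^2=(W_{i-1}+\xi_i)^2.$$
Summing the first identity gives $\mathbb E_t\sum_i V_i=\mathbb E_tW_u\le a$. Summing the second gives
$$\mathbb E_t\sum_i\xi_i^2=\mathbb E_tW_u^2+\mathbb E_t\sum_iV_i^2\le a^2+ra.$$
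The left side equals $\mathbb E_t(M_u-M_t)^2$. **Q.E.D.**

The squaring step is Kingman's (1962). The constant in Proposition 1 is best possible. If demand is $S$ with probability $\lambda$ and zero otherwise, sales form a renewal process whose long-run variance per $n$ periods is $a(a+r)\,n/(L+1/\lambda)$.

**Lemma 3.** *Suppose the firm adopts level $S$ at a stopping time. Once the position is at most $S$, it keeps this level for a number of periods that is known at that moment and is at most $m$. Then the conditional expected sum of $C_t-c^*$ over both stretches, cut off at $T$, is at most*
$$m\Delta(S)+3bU+\frac{2bU^2}{n\mu}.$$

**Lemma 4.** *Let $m$ be a positive multiple of $n$ and let $B\le U$. Suppose $S,S'\in[0,B]$ satisfy $c(S')\le0$ and $d=c(S)-c(S')\ge0$. For every integer $k\ge1$, with probability at least $1-4^{-k}$,*
$$|\hat c(S)-\hat c(S')-d|\le d/2+k^2\varepsilon_m. \tag{6}$$

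### 4.3. Proof of Theorem 1

Continue the algorithm past $T$, so that all $B_j$ are defined. By Lemma 1, $S_j^*=\min(S^*,B_j)$ minimizes $c$ on the real interval $[0,B_j]$, and $c(S_j^*)\le0$. Condition on the history before Phase 2 of cycle $j$. On $[0,B_j]$ put
$$\Delta_j=c-c(S_j^*),\qquad\hat\Delta_j=\hat c-\hat c(S_j^*).$$
Let $\tau_k=k^2\varepsilon_{m_j}$ and $\Xi_j=\Delta_j(B_{j+1})$.

*Step 1: the next level is good.* Let $k\ge k_j$ and suppose $\Xi_j>22\tau_k$. Then an endpoint $x$ of the interval $\{\Delta_j\le22\tau_k\}$ lies between $S_j^*$ and $B_{j+1}$ and has $\Delta_j(x)=22\tau_k$. The update rule and convexity give $\hat\Delta_j(x)\le9\tau_k$, whereas (6) would give $\hat\Delta_j(x)\ge10\tau_k$. Hence
$$\mathbb P(\Xi_j>22\tau_k)\le2\cdot4^{-k}\qquad(k\ge k_j). \tag{7}$$

*Step 2: the best level is rarely discarded.* Let $\tau=\tau_{k_j}$. Suppose (6) holds, with $k=k_j$ and $S'=S_j^*$, at the two endpoints and the midpoint of $\{\Delta_j\le4\tau\}$.

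Then $\hat\Delta_j\le7\tau$ on this interval, and $\hat\Delta_j\ge-\tau$ at its midpoint. Pair each point with its reflection in the midpoint. Convexity gives $\hat\Delta_j\ge-9\tau$ throughout the interval.

An endpoint with points of $[0,B_j]$ beyond it has $\Delta_j=4\tau$, and hence $\hat\Delta_j\ge\tau$. By convexity, $\hat\Delta_j>0$ beyond it. Thus $S_j^*$ passes the update test, and
$$\mathbb P(B_{j+1}<S_j^*)\le3\cdot4^{-k_j}. \tag{8}$$

*Step 3: summation.* Let $\Xi_j'=\Xi_j\mathbb 1(B_{j+1}<S_j^*)$, which equals $c(S_{j+1}^*)-c(S_j^*)$. From (7) and (8),
$$\mathbb E\,\Xi_j\le Kk_j^2\varepsilon_{m_j},\qquad\mathbb E\,\Xi_j'\le K4^{-k_j}k_j^2\varepsilon_{m_j}.$$
We have $\Delta(B_{j+1})=\Xi_j+\sum_{i<j}\Xi_i'$. Also, $\sum_{j\le J}m_j\le2m_J=2^{k_i}m_i$ for each $i$. Therefore
$$\sum_{j=1}^Jm_j\,\mathbb E\Delta(B_j)\le K\sum_{j<J}k_j^2\big(\nu\sqrt{m_j}+bU\big)\le K\nu\sqrt T+KbU(J+1)^3,$$
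where we used $m_J\le2T$ when $J\ge1$.

By (2), $m_0\Delta(B_0)\le bU$. Applying Lemma 3 to each of the $J+1\le\log(2T)$ cycles completes the proof. **Q.E.D.**

### 4.4. The Algorithm for Uncensored Demand

Observed demands can be replayed in any order. To analyze the gain from doing so, we use another description of the system.

Fix $S$ and put $\rho=S/n$. A *chain* is a finite, possibly empty, set of integers $t_1<t_2<\cdots$ with $t_{i+1}-t_i\equiv1\pmod n$. Its *weight* is $\sum_i(\rho-D_{t_i})$.

Let $H_m$ be the largest weight of a chain in $[1,m]$, and let $\gamma_m$ be a maximizer chosen by a fixed rule. Let $H_m^{(t)}$ be the largest weight of such a chain that avoids $t$.

**Lemma 5.** *We have $|\mathbb EH_{in}-ia|\le2S$ for all $i\ge1$. For $1\le t\le m$,*
$$H_m=H_m^{(t)}+(\Theta_{m,t}-D_t)^+,$$
*where $\Theta_{m,t}\le S$ does not depend on $D_t$. Any $n$ or fewer consecutive elements of $\gamma_m$ have total demand at most $S$.*

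Given $N\ge n^6$ observations, let $R=\lceil N^{2/3}/n\rceil$. Then $R\ge n^3$ and $Rn\le2N^{2/3}\le N$. Define
$$\bar H=\frac{2}{R(R+1)}\sum_{i=1}^RH_{in}.$$
Let $\tilde a(S)$ be the average of $\bar H$ over all ordered selections of $Rn$ of the $N$ observations, without replacement. In line with (1), put $\tilde c(S)=(b\tilde a(S)-pS)/n$. This function is convex in $S$.

**Algorithm 2 (uncensored demand).** Order nothing in the first $n^6$ periods. For $N=n^6,2n^6,4n^6,\dots$, compute an admissible minimizer $\tilde S$ of $\tilde c$ from the first $N$ demands, and follow level $\tilde S$ in periods $N+1,\dots,2N$.

The leading error of $\tilde a$ is governed by the function
$$g(x)=\sum_{t=1}^{Rn}\mathbb E[\bar H\mid D_t=x].$$
Put $\kappa=1+p/h$, and call a level $S>0$ *lean* if $a(S)\le\kappa r(S)$.

**Proposition 2 (sensitivity inequality).** *For every $F$ and $S$, $\operatorname{Var}g(D)\le n^2S^2$. If $F\in\mathcal F_\delta$, $S$ is lean and $R\ge n^3$, then*
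$$\operatorname{Var}g(D)\le K_\delta\,S^2/n^2.$$

The proof uses three lemmas, in which $F\in\mathcal F_\delta$, $S$ is lean and $R\ge n^3$. Extend the demands to an i.i.d. sequence indexed by all integers.

**Lemma 6.** *There are $\eta\in(0,1/4)$ and $n_0$, depending only on $\delta$ and $\kappa$, such that the following holds for $n\ge n_0$. Put $w=\lceil\eta n\rceil$. Let $\mathcal B_t$ be the event that some chain of $n-w$ elements in $[t-wn,t+wn]$ has total demand at most $S$, not counting $D_t$. Then $\mathbb P(\mathcal B_t)\le n^{-2}$.*

The event $\mathcal B_t$ does not depend on $D_t$. By Lemma 5,
$$\text{outside }\mathcal B_t,\text{ the chain }\gamma_m\text{ has fewer than }n-w\text{ elements in }[t-wn,t+wn]. \tag{9}$$

**Lemma 7.** *For $n\ge n_0$, $m\le Rn$ and $u\ge0$,*
$$\mathbb E\,\#\{t\in\gamma_m:D_t\le u\}\le K_\delta R\sqrt{F(u)}.$$
*Consequently, $\mathbb EH_{Rn}\le K_\delta R\rho\sqrt{F(\rho)}$.*

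**Lemma 8.** *For $n\ge n_0$,*
$$\sum_{i=1}^R\ \sum_{wn<t\le(i-w)n}\mathbb E\big[(H_{in}-H_{in}^{(t)})\mathbb 1(\mathcal B_t^c)\big]\le2\eta^{-2}R\,\mathbb EH_{Rn}.$$

*Proof of Proposition 2.* By Lemma 5, $g(D)$ equals a constant plus $\int_0^S\mathbb 1(D\le u)z(u)\,du$, where
$$z(u)=\frac2{R(R+1)}\sum_{i=1}^R\sum_{t=1}^{in}\mathbb P(\Theta_{in,t}>u)\le n.$$
Minkowski's inequality gives
$$\sqrt{\operatorname{Var}g(D)}\le\int_0^Sz(u)\sqrt{F(u)}\,du\le nS. \tag{10}$$
This proves the first claim, and also the second when $n<n_0$. If $F(\rho)=0$, then $\bar H=0$ almost surely. So assume $n\ge n_0$ and $F(\rho)>0$.

If $\Theta_{m,t}>u\ge D_t$, then $t\in\gamma_m$. Independence and Lemma 7 give $z(u)F(u)\le K_\delta\sqrt{F(u)}$. The range $u\le\rho$ therefore contributes at most $K_\delta\rho$ to the integral in (10).

For $u>\rho$, write $z=z_1+z_2$. Here $z_1$ keeps only the indices $wn<t\le(i-w)n$ and intersects each event with $\mathcal B_t^c$. By Lemma 6,
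$$z_2\le1/n+4wn/R\le5/n,$$
so $z_2$ contributes at most $5\rho$.

Since $D_t$ is independent of $(\Theta_{m,t},\mathcal B_t)$, the integral $\int_0^Sz_1F\,du$ equals $2/(R(R+1))$ times the left side of Lemma 8. Lemmas 7 and 8 now give
$$\int_\rho^Sz_1\sqrt F\,du\le\frac1{\sqrt{F(\rho)}}\int_0^Sz_1F\,du\le K_\delta\rho.$$
**Q.E.D.**

*Proof of Theorem 2.* We use Hoeffding's (1948) variance formula. For a square-integrable symmetric kernel of order $m$, there are numbers $v_j\ge0$ such that the kernel has variance $\sum_{j=1}^m\binom mjv_j$, and its average over all $m$-subsets of $N$ i.i.d. observations has variance $\sum_{j=1}^m\binom mj^2\binom Nj^{-1}v_j$. Here $v_1$ is the variance of the kernel's conditional mean given one argument.

Apply this to the symmetrization of $\bar H$, with $m=Rn$. Then $m^2v_1=\operatorname{Var}g(D)$. Since $\binom mj/\binom Nj\le(m/N)^j$,
$$\operatorname{Var}\tilde a\le\frac{\operatorname{Var}g(D)}N+\frac{m^2}{N^2}\operatorname{Var}\bar H.$$
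By Lemma 5, the bias of $\tilde a$ is at most $4S/R$, and changing one demand changes $\bar H$ by at most $2S/R$. The Efron–Stein inequality gives $\operatorname{Var}\bar H\le nS^2/R$. Hence
$$\mathbb E(\tilde a-a)^2\le\operatorname{Var}g(D)/N+18n^2S^2N^{-4/3}.$$

If $S>0$ is not lean, then $S\le2na$ and $\Delta(S)\ge c(S)\ge ha/\kappa$. Thus $n^2S^2\le K_\delta n^4\Delta(S)^2$. Using the appropriate part of Proposition 2 and $b/n\le h+p$, we obtain for every $S\in[0,U]$
$$\mathbb E(\tilde c(S)-c(S))^2\le K_\delta\Big(\omega^2+\frac{n^4\Delta(S)^2}N\Big),\qquad\omega=\frac U{n\sqrt N}+\frac{nU}{N^{2/3}}.$$

Suppose $\Delta(\tilde S)>y>0$. By convexity, some endpoint $x$ of $\{\Delta\le y\}$ has $\Delta(x)=y$ and $\tilde c(x)\le\tilde c(S^*)$. The estimation error is then at least $y/2$ at $x$ or at $S^*$. Markov's inequality gives
$$\mathbb P(\Delta(\tilde S)>y)\le\min\{1,\;K_\delta(\omega^2/y^2+n^4/N)\}.$$
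Integrating over $0<y\le bU/n$ yields $\mathbb E\Delta(\tilde S)\le K_\delta(\omega+n^4U/N)$.

By Lemma 3, the cycle that starts after period $N$ contributes at most
$$K_\delta U\big(\sqrt N/n+nN^{1/3}+n^4+U/\mu\big)$$
to the regret. The first $n^6$ periods contribute at most $pUn^5$. There are at most $\log(2T)$ cycles, each with at most one raise. Summing over them proves the theorem. **Q.E.D.**

Averaging over $N$ independent random selections, instead of all selections, adds only $\operatorname{Var}\bar H/N$ to the variance. Theorem 2 therefore also holds for this computationally cheaper version.

### 4.5. Connection with Prior Literature

Agrawal and Jia (2022) bound each increment of the cost martingale by the span of the relative value function, which is of order $LU$ for fixed costs. The last claim of Lemma 2 is a version of their span bound. Proposition 1 shows that near the optimum the standard deviation per period is only $O(U/\sqrt L)$. This accounts for the factor $L^{3/2}$.

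Two related results concern other benchmarks. Lyu et al. (2024) learn capped base-stock policies with a constant linear in $L$. Chen et al. (2022) obtain $\tilde O(L+\sqrt T)$ against constant-order policies, assuming bounded demand and a known stable upper bound on the best order quantity. When $L$ is at least of order $\log T$, their guarantee also holds against the optimal policy and can be smaller than ours. Our minimax results concern the complementary regime, in which $T$ grows for each given $L$.

Recursion (3) is min-plus linear in the sense of Baccelli et al. (1992), and the chain problem is a cylindrical form of the percolation model of Seppäläinen (1998). Recombining independent demands is the idea behind product empirical risk minimization, which Xie et al. (2024) discuss for backlogged systems.

## 5. Concluding Remarks

Observing lost sales reduces minimax regret by at most a constant factor when the penalty exceeds the cost of holding a unit for one lead time. For longer lead times, it can reduce the regret by a factor of order $\sqrt L$, and by no more.

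Three limitations remain.

(a) For a divisible product and unrestricted raises, we place the censored minimax regret only between $U\theta\sqrt{hpT}$ and $U\sqrt{\theta hpT}$. Very small probing orders defeat our example in that case. Theorem 3(b) covers the algorithms of Huh et al. and of Agrawal and Jia. It does not cover algorithms, such as that of ZCS, that may increase their level in a positive fraction of periods.

(b) The hard instances have lumpy, two-point demand. We do not claim a separation for continuous demand or for demand bounded by $U/L$.

(c) The matching rates are asymptotic in $T$. In Theorem 3(b), the horizon needed by our proof may be exponential in $L$. We have not optimized the lower-order terms of Theorem 2 or its dependence on $p/h$.

## Appendix A: Proofs for Lemmas in §4

**Proof of Lemma 1.** The initial values in (3) are linear in $S$. Induction therefore gives continuity and concavity of $Y_t(S)$.

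One period maps the state $(x_0,\dots,x_L)$ to
$$\big((x_0-D)^++x_1,\;x_2,\dots,x_L,\;\min(x_0,D)\big).$$
This map is coordinatewise nondecreasing, which proves the monotonicity claims.

By Lemma 2, whose proof does not use the present lemma, $r=\lim\mathbb EY_m/m$. So $r$ is concave on $[0,\infty)$, and it is continuous at zero because $0\le r\le S/n$. The claims about $\hat c$ and $c$ follow from (1) and (4).

For integer demand, start each system $S\in[k,k+1]$ with all its stock on hand. The states at levels $k$ and $k+1$ are ordered integer vectors whose sums differ by one. All intermediate on-hand levels thus lie between two consecutive integers, where the map is affine. By induction the state is affine in $S$ on $[k,k+1]$, and so is $c$. **Q.E.D.**

**Proof of Lemma 2.** The vector $\mathbf Y_t=(Y_{t-L},\dots,Y_t)$ is a Markov chain on $\{y:y_1\le\dots\le y_n\le y_1+S\}$. For $0<\alpha<1$, let
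$$\Psi_\alpha(y)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E[Y_t\mid\mathbf Y_0=y].$$
By (3), this function is nondecreasing and satisfies $\Psi_\alpha(y+x\mathbf 1)=\Psi_\alpha(y)+x$. It is therefore 1-Lipschitz in the maximum norm.

Put $\psi_\alpha=\Psi_\alpha-\Psi_\alpha(0)$ and $r_\alpha=(1-\alpha)\Psi_\alpha(0)\in[0,S]$. Conditioning on the first period gives
$$\psi_\alpha(y)+r_\alpha=(1-\alpha)y_n+\alpha\,\mathbb E[\psi_\alpha(\mathbf Y_1)\mid\mathbf Y_0=y].$$
By the Arzelà–Ascoli theorem, there is a sequence $\alpha\to1$ along which $r_\alpha\to r$ and $\psi_\alpha\to\psi$ locally uniformly. The limit is nondecreasing, commutes with adding constants and vanishes at zero. Hence $y_1\le\psi(y)\le y_n$. It also satisfies
$$\mathbb E_{t-1}\psi(\mathbf Y_t)=\psi(\mathbf Y_{t-1})+r.$$

Set $\beta_t=Y_t-\psi(\mathbf Y_t)\in[0,S]$, so that $X_t=\psi(\mathbf Y_t)-\psi(\mathbf Y_{t-1})$. The inequalities $\mathbf Y_t\ge\mathbf Y_{t-1}$ and $\mathbf Y_{t+n}\le\mathbf Y_t+S\mathbf 1$ give (5). Summing the definition of $X_t$ gives $|\mathbb EY_m-mr|\le S$.

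Finally, $I_t-s_t=S+Y_{t-n}-Y_t$. Its sum over $t\le m$ is
$$mS+\sum_{i=-L}^0Y_i-\sum_{i=m-L}^mY_i,$$
which is within $nS$ of $mS-nY_m$. So $\sum_{t\le m}C_t$ is within $hnS$ of $hmS-bY_m$, and the cost bound follows. **Q.E.D.**

**Proof of Lemma 3.** After $L$ periods without orders, all stock is on hand. It is gone once further demand totals $U$. By Wald's identity applied to $\min(D,U)$, this takes at most $2U/\mu$ periods in expectation. By (2), the first stretch contributes at most $(bU/n)(L+2U/\mu)$. By Lemma 2, the second contributes at most $m\Delta(S)+2bU$. **Q.E.D.**

**Proof of Lemma 4.** Let $\zeta_t$ be the difference of the martingales $M_t$ of the two simulated systems. We bound $\mathbb E_t(\zeta_m-\zeta_t)^2$ in two ways.

First, (1) gives $ba=pS+nc$ and $b(a+r)=(p+h)S+Lc$. At level $S$ we have $c^+\le\min(d,hU)$, so
$$b^2a(a+r)\le(pU+nc^+)\big((p+h)U+nc^+\big)\le p(p+h)U^2+2nbUd.$$
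At level $S'$ the last term can be dropped. Applying Proposition 1 to at most $m/n$ blocks gives
$$b^2\,\mathbb E_t(\zeta_m-\zeta_t)^2\le4m\big(p(p+h)U^2/n+bUd\big). \tag{11}$$

Second, label the two levels $S_1\ge S_2$, and put
$$\sigma_i=s_i(S_1)-s_i(S_2)\in[0,U],\qquad\phi_i=U-\beta_i(S_1)+\beta_i(S_2)\in[0,2U].$$
Let $\bar r=r(S_1)-r(S_2)\ge0$. Up to sign, the increment of $\zeta$ is $\sigma_i+\phi_i-(\phi_{i-1}+\bar r)$, and it has conditional mean zero. Its conditional variance is thus at most
$$\mathbb E_{i-1}(\sigma_i+\phi_i)^2-\phi_{i-1}^2\le\mathbb E_{i-1}[\phi_i^2+5U\sigma_i]-\phi_{i-1}^2.$$
Also, $\mathbb E_t\sum_{t<i\le m}\sigma_i\le m\bar r+2U$, and $b\bar r\le hU+d$ by (1). Summing gives
$$b^2\,\mathbb E_t(\zeta_m-\zeta_t)^2\le5m(hbU^2+bUd)+14b^2U^2. \tag{12}$$

If $p\le nh$, then $p(p+h)/n\le2\theta hp$, and we use (11). Otherwise $hb\le4\theta hp$, and we use (12). In both cases $\mathbb E_t(\zeta_m-\zeta_t)^2\le v$ for all $t\le m$, where
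$$b^2v=20m\nu^2+5mbUd+14b^2U^2.$$

We finish with the stopping argument of John and Nirenberg (1961). From any stopping time, Kolmogorov's inequality bounds by $1/4$ the conditional probability that $\zeta$ moves by $2\sqrt v$ or more by time $m$. The increments of $\zeta$ are at most $2U$ in absolute value. So with probability at least $1-4^{-k}$,
$$|\zeta_m|\le k(2\sqrt v+2U).$$
On this event, the left side of (6) is at most
$$\frac bm(|\zeta_m|+2U)\le\frac{9k\nu}{\sqrt m}+2k\sqrt{\frac{5bUd}m}+\frac{12kbU}m.$$
The middle term is at most $d/2+10k^2bU/m$, which proves (6). **Q.E.D.**

**Proof of Lemma 5.** Start (3) from $Y_t=\rho t$ for $-L\le t\le0$. Then $Z_t=\rho t-Y_t$ is initially zero and satisfies
$$Z_t=\max\{Z_{t-1}+\rho-D_t,\;Z_{t-n}\}.$$
By induction, $Z_t$ is the largest weight of a chain in $[1,t]$ that is empty or ends in the residue class of $t$. Hence $H_m=\max_{m-n<t\le m}Z_t$, which lies in $[Z_m,Z_m+S]$. Lemma 2 gives $|\mathbb EZ_{in}-ia|\le S$, proving the first claim.

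Deleting $n$ consecutive elements from a chain leaves a chain. So does deleting all elements of a shorter chain. Either deletion lowers the weight by at most $S$ minus the deleted demand. Applied to $\gamma_m$, this proves the last claim.

Define $\Theta_{m,t}$ as the best weight of a chain through $t$ when $D_t$ is replaced by zero, minus $H_m^{(t)}$. The stated identity is immediate. A deletion that includes $t$ shows that $\Theta_{m,t}\le S$. **Q.E.D.**

**Proof of Lemma 6.** Let $j\ge2$ be an integer to be chosen, and let $n\ge j$. The leftover inventory in period $t+j$ is at least
$$(A_t-D_{t+1}-\dots-D_{t+j})^+,\qquad A_t=S+Y_{t+j-n}-Y_t.$$
The variable $A_t$ is independent of these demands, and its long-run mean is $a+jr\ge j\rho$. Put $\chi_i=\min(D_i/\rho,j)$. Averaging over $t$ and applying Jensen's inequality gives
$$\mathbb E\Big(j-\sum_{i\le j}\chi_i\Big)^+\le a/\rho\le\kappa.$$

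We claim that $\mathbb E\chi>1+1/j$ if $j$ is large enough in terms of $\delta$ and $\kappa$. Suppose not. Then
$$\mathbb E\Big|j-\sum_{i\le j}\chi_i\Big|\le2\kappa+1,$$
and in particular $|\mathbb E\chi-1|\le(2\kappa+1)/j$.

Khinchin's inequality states that $\mathbb E|\sum\pm x_i|\ge(\frac12\sum x_i^2)^{1/2}$ for independent fair signs (Szarek 1976). For independent copies $\chi_i'$, symmetry and the Cauchy–Schwarz inequality therefore give
$$\sqrt{j/2}\;\mathbb E|\chi-\chi'|\le\mathbb E\Big|\sum_{i\le j}(\chi_i-\chi_i')\Big|\le4\kappa+2.$$
Thus $\mathbb E|\chi-1|\le K\kappa/\sqrt j$. For large $j$, it follows that $\mathbb P(|D/\rho-1|\ge\delta/2)<\delta/2$. Any two numbers in $(1-\delta/2,1+\delta/2)$ have ratio above $1-\delta$. This contradicts $F\in\mathcal F_\delta$ and proves the claim.

Fix such a $j$. Take $\eta\le1/(8j)$ and $n\ge16j$. A sum of $n-w-1$ copies of $\chi$ then has mean at least $n+n/(2j)$. By Hoeffding's inequality, a given chain satisfies the condition defining $\mathcal B_t$ with probability at most $\exp(-n/(2j^4))$.

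A chain is determined by its first element and its gaps $1+nx_i$, and here $\sum x_i\le2w$. The number of chains is therefore at most
$$(2wn+1)\binom{n+w-1}{2w}\le(2wn+1)(en/w)^{2w}.$$
Choose $\eta$ so that also $2\eta\ln(e/\eta)<1/(4j^4)$, and then choose $n_0$ large. The union bound completes the proof. **Q.E.D.**

**Proof of Lemma 7.** The counting follows Hammersley's (1972) bound for increasing subsequences. Call $t$ *marked* if $D_t\le u$. By independence, the expected number of marked $t\le m$ for which $\mathcal B_t$ occurs is at most $RF(u)$.

Cover $[1,m]$ by $\lceil R/w\rceil$ windows $(s,s+wn]$. If $\mathcal B_t$ fails for some $t$ in a window, then by (9) the chain $\gamma_m$ has at most $n$ elements there.

The elements of such a short chain can be written as $s+x+ny$, where $x\in[1,2n]$ is strictly increasing and $y\in[0,w-1]$ is nondecreasing. For $i\le n$, the number of $i$-element sets contained in some short chain of the window is therefore at most
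$$\binom{2n}i\binom{w+i-1}i\le(2en/i)^{2i}.$$
Put $A=2en\sqrt{F(u)}$. The probability that some short chain has $i$ marked elements is at most $\min\{1,(A/i)^2\}$. These bounds sum over $i\ge1$ to at most $2A$.

Since $\lceil R/w\rceil\le2R/(\eta n)$, summing over windows proves the first claim. The second follows from $H_m\le\rho\,\#\{t\in\gamma_m:D_t\le\rho\}$. **Q.E.D.**

**Proof of Lemma 8.** For $s\ge0$, call $\{s+n,s+2n,\dots,s+jn\}$ the *wall of height $j$ at $s$*. Let $G_{s,j}(m)$ be the expected largest weight of a chain in $[1,m]$ that avoids this wall. It lies in $[0,\mathbb EH_m]$ and is nonincreasing in $j$.

Fix $m\ge s+wn$. Arrange the periods $s+yn+x$, with $0\le y<w$ and $1\le x<n$, in an array with rows $y$ and columns $x$. Within this array, a chain that avoids the wall of height $w$ visits consecutive increasing columns and nondecreasing rows. It therefore meets each diagonal $\{x+y=d\}$ at most once.

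*Step 1: deleting a diagonal.* Let $y_d(x)$ be the point of $[0,w-1]$ nearest to $d-x$. From each column $x$, delete the entry in row $y_d(x)$ and close the gap. Also delete the last wall period, and move all periods after it $n$ places earlier. The result is an i.i.d. demand sequence of length $m-n$ with a wall of height $w-1$.

Row $y$ of the new column $x$ comes from the old row $y+\mathbb 1(y\ge y_d(x))$. This expression is nondecreasing in both $x$ and $y$, and residues modulo $n$ are unchanged. Every wall-avoiding chain of the new sequence thus corresponds to a chain of the old sequence with the same weight, and that chain avoids both the wall and the diagonal.

Let $H'$ and $H''$ be the best wall-avoiding weights in the old and new sequences. We have shown that $H''\le H'$, and that $H''\le H_m^{(t)}$ for every $t$ on the diagonal.

Let $\mathcal A_{s,m}$ be the event that $\gamma_m$ avoids the wall of height $w$. On this event $H_m=H'$. Moreover, $H_m-H_m^{(t)}$ vanishes unless $t\in\gamma_m$, which holds for at most one $t$ on the diagonal. Hence
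$$\sum_{t\text{ on the diagonal}}(H_m-H_m^{(t)})\,\mathbb 1(\mathcal A_{s,m})\le H'-H''.$$
The right side has mean $G_{s,w}(m)-G_{s,w-1}(m-n)$. There are fewer than $2n$ diagonals, and wall periods contribute nothing on $\mathcal A_{s,m}$. Using monotonicity in the wall height, we obtain
$$\sum_{t=s+1}^{s+wn}\mathbb E\big[(H_m-H_m^{(t)})\mathbb 1(\mathcal A_{s,m})\big]\le2n\big(G_{s,w-1}(m)-G_{s,w-1}(m-n)\big). \tag{13}$$

*Step 2: averaging over walls.* Sum (13) over the multiples $m$ of $n$ in $[s+wn,Rn]$. The right side telescopes to at most $2n\,\mathbb EH_{Rn}$. Summing next over $0\le s<Rn$ gives a total of at most $2Rn^2\,\mathbb EH_{Rn}$.

Now fix $m$ and $t$ with $wn<t\le m-wn$. Every $s\in[t-wn,t)$ occurs in this sum, and its wall lies in $[t-wn,t+wn]$. By (9), outside $\mathcal B_t$ the chain $\gamma_m$ misses at least $w$ residue classes in that interval. Each class contains $w$ of these values of $s$. So $\mathcal A_{s,m}$ holds for at least $w^2\ge\eta^2n^2$ of them. Dividing by $\eta^2n^2$ proves the lemma. **Q.E.D.**

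## Appendix B: Proof for the Lower Bounds (Theorem 3)

We use the two-point method, as Besbes and Muharremoglu (2013) and ZCS do without a lead time. Let demand equal $U$ with probability $\lambda$ and zero otherwise. Put
$$\lambda_0=\frac h{h+p},\qquad\theta_\lambda=\frac1{1+L\lambda},$$
so that $\theta_{\lambda_0}=\theta$.

*Step 1: regret in terms of utilization.* Since $I_t\le U$, we have $s_t=I_t\mathbb 1(D_t=U)$. With $A=\sum_{t\le T}I_t$,
$$\mathbb E\sum_{t\le T}C_t=(h+p)(\lambda_0-\lambda)\,\mathbb EA.$$
For $t>L$, the quantity $I_t+s_{t-1}+\dots+s_{t-L}$ is the position in period $t-L$. For $t\le L$ it is zero, taking sales before period 1 to be zero. Therefore
$$Q=\frac1{UT}\sum_{t\le T}(I_t+s_{t-1}+\dots+s_{t-L})\in[0,1].$$
Sales in any $L$ consecutive periods total at most $U$. Taking expectations gives
$$\theta_\lambda UT\,\mathbb EQ\le\mathbb EA\le\theta_\lambda U(T\,\mathbb EQ+L).$$
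Under base-stock level $U$ we have $Q\to1$, so $c(U)=(h+p)(\lambda_0-\lambda)\theta_\lambda U$.

Take $\lambda_\pm=\lambda_0\pm\epsilon$, where $\epsilon\to0$ is chosen below. Compare with level $0$ under $\lambda_-$, and with level $U$ under $\lambda_+$. The two regrets satisfy
$$\mathcal R_T^-+\mathcal R_T^+\ge(h+p)\,\epsilon\,\theta UT\,\big(1+\mathbb E_-Q-\mathbb E_+Q-o(1)\big). \tag{14}$$

*Step 2: information.* Call a period *informative* if demand is uncensored or $I_t>0$. Other periods reveal nothing. Let $N$ be the number of informative periods. Suppose $\mathbb E_-N\le(\pi+o(1))T$ for some constant $\pi>0$, and set
$$\epsilon=\tfrac12\sqrt{\lambda_0(1-\lambda_0)/(\pi T)}.$$
By the chain rule, the relative entropy between the two laws of the observed history is $\mathbb E_-N$ times that between Bernoulli$(\lambda_-)$ and Bernoulli$(\lambda_+)$. It therefore equals
$$\mathbb E_-N\cdot\frac{(2+o(1))\,\epsilon^2}{\lambda_0(1-\lambda_0)}\le\frac12+o(1).$$
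Pinsker's inequality gives $|\mathbb E_+Q-\mathbb E_-Q|\le\frac12+o(1)$. Substituting in (14),
$$\max(\mathcal R_T^-,\mathcal R_T^+)\ge\big(\tfrac18-o(1)\big)\,U\theta\sqrt{hpT/\pi}.$$

*Step 3: counting informative periods.* Taking $\pi=1$ proves (a). For censored demand and whole units, $N\le A$, so Step 1 allows $\pi=U\theta$. This proves (c).

For (b), we show that $\pi=\theta$ is valid. Work under $\lambda=\lambda_-$. Call a period *merged* if its state has at most one positive entry. Period 1 is merged. In the absence of a raise, a merged period is followed by another, and $L$ consecutive zero demands lead to a merged period.

Call $t$ *regular* if there has been no raise up to $t$, or if $L$ consecutive zero demands occur in $[t_0,t-L)$, where $t_0\le t$ is the latest raise. The expected wait for such a run is at most $L(1-\lambda)^{-L}$. The expected number of irregular periods is thus at most $2L(1-\lambda)^{-L}f(T)=o(T)$.

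If $t$ is regular, all periods from $\max(1,t-L)$ to $t$ are merged. A sale in a merged period empties the system and leaves nothing on hand for the next $L$ periods. Let $\iota_t=\mathbb 1(I_t>0)$, with $\iota_t=0$ for $t\le0$. For regular $t$,
$$\iota_t+\sum_{i=1}^L\iota_{t-i}\,\mathbb 1(D_{t-i}=U)\le1.$$
For irregular $t$, the left side is at most $n$. Summing over $t\le T$ and taking expectations gives
$$(1+L\lambda)(\mathbb E_-N-L)\le T+o(T).$$
Hence $\mathbb E_-N\le(\theta+o(1))T$, which proves (b). **Q.E.D.**
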